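# The Optimal Convergence Rate of Thresholded Real-Time Quantum Subspace Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum subspace diagonalization (QSD) estimates a ground-state energy by applying the Rayleigh–Ritz method to $n$ time-evolved states, after discarding the eigenvalues of their overlap matrix that do not exceed a threshold $\epsilon$. For spectral range $1$, gap $\Delta$, and fixed initial overlap, Epperly, Lin, and Nakatsukasa bounded the noise-free error by $O((1+\pi\Delta)^{-n}+n\epsilon)$. We determine how far this can be improved by any choice of evolution times. A worst-case bound $e^{o(n)}(e^{-rn}+\epsilon)$, valid for all $\epsilon$, is possible if and only if $r\le r_\star(\Delta)$, where $r_\star$ is an explicit ratio of elliptic integrals and $r_\star\sim\pi^2\Delta$ as $\Delta\to0$. For small gaps, the known exponent can therefore be multiplied by $\pi$ and by no more. More generally, for fixed gap and overlap we find the exact minimax exponent for every threshold $\epsilon=e^{-2\beta n}$. The lower bound rests on a new extrapolation inequality, sharp in the exponent, for exponential sums with arbitrary real frequencies and bounded coefficients.

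## 1. Introduction

Real-time quantum subspace diagonalization [PM19, SHE20] is a Krylov method in which time evolution takes the place of matrix multiplication. Its basis is nearly linearly dependent, so the projected eigenvalue problem is regularized by thresholding. Epperly, Lin, and Nakatsukasa [ELN22] proved that, for a particular equispaced time sequence, the thresholded method converges exponentially until its error reaches the level of the threshold.

Their exponent is linear in the spectral gap, whereas that of the Lanczos method is proportional to its square root. One may ask whether a better analysis, time step, or irregular time sequence could remove this difference. We show that none can, and we compute the best possible exponent.

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The complete elliptic integrals of modulus $k$ are $\mathsf K(k)$ and $\mathsf E(k)$, and $k'=\sqrt{1-k^2}$. For $z\notin\mathbb R$, the harmonic measure of $A\subset\mathbb R$ is
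$$\omega(z,A)=\frac1\pi\int_A\frac{|\operatorname{Im}z|}{|t-z|^2}\,dt.$$
For real $z$, $\omega(z,\cdot)$ is the point mass at $z$. Terms $o(n)$ refer to $n\to\infty$ with the gap, the overlap bound, and the parameter $\beta$ fixed.

### 1.1. Thresholded QSD and its worst-case error

Fix $\Delta,\gamma\in(0,1)$. An *instance* consists of a Hermitian matrix $\widehat{\mathbf H}$ of any finite size, with eigenpairs $(E_i,\boldsymbol\psi_i)$, and a unit vector $\boldsymbol\varphi$, such that
$$\Delta\le E_i-E_0\le1\quad(i\ge1),\qquad|\boldsymbol\psi_0^*\boldsymbol\varphi|\ge\gamma .$$
Given times $\mathbf t\in\mathbb R^n$, let $\mathbf K$ have columns $e^{it_j\widehat{\mathbf H}}\boldsymbol\varphi$, and put $\mathbf H=\mathbf K^*\widehat{\mathbf H}\mathbf K$ and $\mathbf S=\mathbf K^*\mathbf K$. Thresholding at level $\epsilon\in(0,1)$ restricts the pair $(\mathbf H,\mathbf S)$ to the eigenvectors of $\mathbf S$ with eigenvalue larger than $\epsilon$. It returns the least eigenvalue $\widetilde E_0$ of the restricted pair. We study
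$$\operatorname{err}(\mathbf t,\epsilon)=\sup_{\text{instances}}(\widetilde E_0-E_0),\qquad\operatorname{err}_n(\epsilon)=\inf_{\mathbf t\in\mathbb R^n}\operatorname{err}(\mathbf t,\epsilon).$$
The times may be irregular, clustered, repeated, or arbitrarily long.

### 1.2. Two convergence rates

For odd $n$ and times with spacing $\pi$, [ELN22, Thm. 3.1] gives
$$\operatorname{err}(\mathbf t,\epsilon)\le C_\gamma\big((1+\pi\Delta)^{-n}+n\epsilon\big).\tag{1.1}$$
Kirby [Kir24] improved the accompanying noise analysis, with a convergence term of the same type.

On the other hand, as the time step tends to zero, the QSD subspace approaches the polynomial Krylov space [SHE20]. Without thresholding, one then recovers the Lanczos exponent $4\operatorname{artanh}\sqrt\Delta$ per basis vector. Quantum methods with a Chebyshev basis [KMM23] can also have a square-root exponent when the ground energy lies at the edge of the Chebyshev interval [PCC+26]. We know of no earlier lower bound separating thresholded real-time QSD, with arbitrary times, from these methods.

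Such a bound must limit how fast an exponential sum $p(x)=\sum_{j=1}^nc_je^{i\tau_jx}$ can grow outside an interval. This question goes back to Turán [Tur84]. The strongest relevant result we know is due to Zhang [Zha26], who improved a bound of Chen and Price [CP19] to
$$|p(x)|\le Cn\,e^{4n\operatorname{arcosh}x}\|p\|_{L^2[-1,1]}\qquad(x\ge1).$$
This inequality does not involve the coefficients, so it cannot detect the effect of a threshold. Tradeoffs between convergence and conditioning are known for approximation from equispaced samples [PTK11] and for Fourier extension [AHM14]. There the grid is prescribed, while we must optimize over it.

### 1.3. Overview and main results

Our first result identifies the best exponent in a bound of the form (1.1). The formal statement is Corollary 4.2.

**Informal Theorem 1.1.** *Fix $\Delta$ and $\gamma$. There are time sequences with worst-case error at most $e^{o(n)}(e^{-rn}+\epsilon)$ for all thresholds $\epsilon$ if and only if*
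$$r\le r_\star(\Delta):=\pi\,\frac{\mathsf K(k')-\mathsf E(k')}{\mathsf E(k)},\qquad k=\frac{1-\Delta}{1+\Delta}.\tag{1.2}$$
*As $\Delta\to0$, we have $r_\star(\Delta)\sim\pi^2\Delta$.*

| Gap $\Delta$ | Exponent in (1.1) | Optimal exponent $r_\star$ | Lanczos exponent |
|---|---|---|---|
| $10^{-1}$ | 0.273 | 0.750 | 1.31 |
| $10^{-2}$ | 0.0309 | 0.0936 | 0.401 |
| $10^{-3}$ | 0.00314 | 0.00979 | 0.127 |

The times that we construct to attain $r_\star$ are explicit and not equispaced. For small gaps, equispaced times come within a factor $1+O(\sqrt\Delta)$ of $r_\star$ (Proposition 5.1).

Faster convergence is possible if the threshold is far below the target error. Our second result describes this tradeoff (Theorem 4.1 and Corollary 4.3).

**Informal Theorem 1.2.** *For fixed $\Delta$, $\gamma$, and $\beta>0$,*
$$\operatorname{err}_n(e^{-2\beta n})=\exp\Big(-2n\,u_\beta\big(\tfrac{1+\Delta}{1-\Delta}\big)+o(n)\Big),$$
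*where $u_\beta$ is the elliptic integral (2.2). The lower bound has a nonasymptotic form. It shows that, for $\Delta\le1/3$, every time sequence has worst-case error at least $\exp(-10\sqrt{n\Delta\log(1/\epsilon)})$, divided by a polynomial in $n$, $1/\Delta$, and $\log(e/\epsilon)$.*

These lower bounds concern the Rayleigh–Ritz method on time-evolved states. They do not restrict other ways of processing the same measurements.

Section 2 proves the extrapolation inequality, and section 3 constructs sums that attain it. Section 4 applies both to QSD. Section 5 treats equispaced times and noise, and section 6 concludes.

## 2. Extrapolation of Exponential Sums with Bounded Coefficients

For $k\in(0,1)$, set
$$b=\frac{\pi}{2\mathsf E(k)},\qquad a=kb,\qquad\beta=b\,\big(\mathsf K(k')-\mathsf E(k')\big).\tag{2.1}$$
Then $0<a<b<\pi/2$. Legendre's relation gives $d\beta/dk=-b^2/k$, and $\beta$ decreases from $\infty$ to $0$. We may therefore regard $k,a,b$ as functions of $\beta>0$. For $x\ge1$, define
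$$u_\beta(x)=b\int_1^{\min(x,1/k)}\sqrt{\frac{1-k^2s^2}{s^2-1}}\;ds.\tag{2.2}$$
This function is strictly increasing and strictly concave on $[1,1/k]$. The substitution $k^2s^2=1-k'^2\sin^2\theta$ shows that $u_\beta(x)=\beta$ for $x\ge1/k$.

**Theorem 2.1.** *Let $p(x)=\sum_{j=1}^nc_je^{i\tau_jx}$ with $\tau_j\in\mathbb R$ and $c_j\in\mathbb C$. For all $\beta>0$ and $x>1$,*
$$|p(x)|\le66\,n^{5/2}\,\frac{x}{x-1}\,e^{(n+1)u_\beta(x)}\max\Big\{\|p\|_{L^1[-1,1]},\;e^{-(n+1)\beta}\|\mathbf c\|\Big\}.$$

The proof attaches two rational functions to $p$, one for each endpoint of $[-1,1]$. Wherever they are large on the real line, their ratio must rotate at a known speed. Since their degrees are at most $n$, this limits the sizes of their superlevel sets. We then compare these sets with those of an explicit extremal profile. The comparison is in the spirit of symmetrization arguments for the fractional Laplacian, particularly that of Ferone and Volzone [FV21].

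We use two classical results.

**Fact 2.2** (Riesz rearrangement; [LL01, Thm. 3.7]). *Let $w\ge0$ be even and nonincreasing on $(0,\infty)$, and let $A,B\subset\mathbb R$ have finite measure. Then $\int_A\int_Bw(t-t')\,dt'\,dt$ does not decrease when $A$ and $B$ are replaced by centered intervals of the same measures.*

**Fact 2.3** (Spijker [Spi91]). *Let $P$ be a ratio of polynomials of degree at most $n$ that is bounded on a circle or line $\Gamma$. Then $\int_\Gamma|P'(z)|\,|dz|\le2\pi n\sup_\Gamma|P|$.*

The case of a line follows from that of a circle by a Möbius map.

### 2.1. The Extremal Profile

Define two measures by
$$dm_\star=\sqrt{\frac{b^2-t^2}{t^2-a^2}}\,dt\ \text{ on }[a,b],\qquad d\nu=\frac1\pi\sqrt{\frac{b^2-t^2}{a^2-t^2}}\,dt\ \text{ on }[-a,a].$$
By (2.1), their masses are $\beta$ and $1$. Put
$$V(z)=\int\omega(z,[-t,t])\,dm_\star(t),\qquad U(z)=\int\log|z-t|\,d\nu(t).$$
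In each half-plane, $V$ is the Poisson integral of the continuous function $t\mapsto m_\star((|t|,\infty))$. Thus $V$ is continuous on $\mathbb C$, equals $\beta$ on $[-a,a]$, and vanishes at infinity and on the slits $\{t\in\mathbb R:|t|\ge b\}$. We write $\mathcal D$ for the plane with these slits removed, a simply connected domain. For $|\operatorname{Im}z|\ge y>0$,
$$V(z)\le V(iy)=\frac2\pi\int\arctan(t/y)\,dm_\star(t).\tag{2.3}$$
Finally, for a measure $m$ on $(0,\infty)$, let
$$\mathcal Gm(s)=s+\frac1\pi\int\log\Big|\frac{s+t}{s-t}\Big|\,dm(t).$$

**Lemma 2.4.** *The following hold.*

(a) *$\mathcal Gm_\star(s)\ge\pi/2$ for $s\ge a$.*

(b) *For $x>1$, $u_\beta(x)=\inf_{y>0}\,[V(iy)+(x-1)y]$. If $x<1/k$, the infimum is attained at $y=u_\beta'(x)$.*

(c) *$u_\beta(x)\le2\sqrt{\beta(x-1)}$.*

(d) *$U(z)+V(z)-|\operatorname{Im}z|$ is harmonic in $\mathcal D$.*

*Proof.* Let $q(z)=\sqrt{(z^2-b^2)/(z^2-a^2)}$, with the principal branch. This function is even and analytic off $\pm[a,b]$. It has nonnegative real part and tends to $1$ at infinity. Its boundary value from above on $(a,b)$ is $i$ times the density of $m_\star$. Cauchy's formula therefore gives
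$$q(z)=1+\frac1\pi\int\Big(\frac1{t-z}+\frac1{t+z}\Big)dm_\star(t).$$
Integrating in the upper half-plane,
$$\Phi(z):=\int_0^zq=z+\frac1\pi\int\log\frac{t+z}{t-z}\,dm_\star(t).$$
Hence $\operatorname{Re}\Phi(s)=\mathcal Gm_\star(s)$ for $s>0$, and $\operatorname{Im}\Phi(z)=\beta+\operatorname{Im}z-V(z)$.

On the real line, $\operatorname{Re}\Phi$ is nondecreasing and takes the value $\pi\nu([0,a])=\pi/2$ at $a$. This proves (a).

The $y$-derivative of the expression in (b) is $x-q(iy)$, and $q(iy)$ decreases from $1/k$ to $1$. For $x\ge1/k$, the infimum is thus $V(0)=\beta$. For $1<x<1/k$, the minimizer satisfies $y^2=(b^2-a^2x^2)/(x^2-1)$, that is, $y=u_\beta'(x)$. The infimum then has $x$-derivative $u_\beta'(x)$ and tends to $\beta$ as $x\to1/k$. This proves (b).

Since $b<\pi/2$, (2.3) gives $V(iy)\le\beta/y$, and (c) follows from (b).

The function $\beta+|\operatorname{Im}z|-V$ is the even reflection of $\operatorname{Im}\Phi$. Its normal derivative on the real line is $\operatorname{Re}q$. This equals $\pi$ times the density of $\nu$ on $(-a,a)$ and vanishes for $a<|t|<b$. Its distributional Laplacian in $\mathcal D$ is therefore $2\pi\nu$, which is also the Laplacian of $U$. This proves (d). ∎

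### 2.2. How Large Can the Level Sets Be?

Assume $p\not\equiv0$ and $\|p\|_{L^1[-1,1]}\le1$. Define
$$P(z)=\sum_j\frac{c_je^{i\tau_j}}{z-\tau_j},\qquad Q(z)=\sum_j\frac{c_je^{-i\tau_j}}{z-\tau_j}.$$
These functions have the same poles, which are real and simple, and there are between $1$ and $n$ of them. Direct integration gives $\int_{-1}^1p(x)e^{-itx}dx=i\,[e^{-it}P(t)-e^{it}Q(t)]$. Hence
$$|P(t)-e^{2it}Q(t)|\le1\qquad(t\in\mathbb R).\tag{2.4}$$
On the real line, set
$$f=\tfrac12\log|PQ|,\qquad\Omega_\lambda=\{f>\lambda\},\qquad s(\lambda)=\tfrac12|\Omega_\lambda|.$$
Each $\Omega_\lambda$ is open and bounded, and contains the poles. Its boundary points solve a polynomial equation of degree at most $4n$, and an endpoint shared by two components is a multiple root. So $\Omega_\lambda$ consists of at most $2n$ intervals. Since $f$ takes every real value and has finite level sets, $s$ is continuous and strictly decreasing.

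**Lemma 2.5.** *For $\lambda\ge\lambda_0:=\log(2n+1)$,*
$$s(\lambda)+\frac1\pi\int_{\mathbb R}\log\Big|\frac{s(\lambda)+s(\lambda')}{s(\lambda)-s(\lambda')}\Big|\,d\lambda'\le\frac\pi2\Big(n+\frac12\Big).$$

*Proof.* Write $\Omega=\Omega_\lambda$ and
$$J(h)=\int_\Omega\int_{\mathbb R\setminus\Omega}\frac{h(t)-h(t')}{(t-t')^2}\,dt'\,dt.$$
We bound $J(f)$ from both sides.

*Upper bound.* We first claim that
$$J(\log|\cdot-\zeta|)=-\pi^2\omega(\zeta,\Omega)\qquad(\zeta\in\mathbb C\setminus\partial\Omega).\tag{2.5}$$
The integral converges absolutely because $\log|\cdot-\zeta|$ is Lipschitz near $\partial\Omega$. For nonreal $\zeta$, antisymmetry lets us extend the inner integral to a principal value over $\mathbb R$. This principal value is $-\pi$ times the inward normal derivative of the Poisson extension. In the half-plane not containing $\zeta$, that extension is $\log|z-\zeta|$, with normal derivative $|\operatorname{Im}\zeta|/|t-\zeta|^2$. This proves (2.5) for nonreal $\zeta$. The real case follows by dominated convergence.

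On $\overline\Omega$, one of $|P|,|Q|$ is at least $2n+1$, so both are at least $2n$ by (2.4). Thus $|e^{-2it}P/Q-1|\le1/(2n)$ on $\overline\Omega$, including at the poles by continuity. On each component, a continuous argument of $P/Q$ therefore stays within $\pi/(4n)$ of $2t$. The total increase of this argument over $\Omega$ is at least $2|\Omega|-\pi=4s(\lambda)-\pi$.

Let $\zeta$ run over the zeros of $P$ and of $Q$, with multiplicity. The common poles cancel in $P/Q$, and the argument of $t-\zeta$ varies by $\pi\omega(\zeta,\Omega)$ over $\Omega$. Hence
$$\pi\sum_\zeta\omega(\zeta,\Omega)\ge4s(\lambda)-\pi.$$
Up to a constant, $f=\frac12\sum_\zeta\log|t-\zeta|-\sum_{\text{poles }\tau}\log|t-\tau|$. Now (2.5) yields
$$J(f)\le\pi^2n-\frac{\pi^2}2\sum_\zeta\omega(\zeta,\Omega)\le\pi^2\Big(n+\frac12\Big)-2\pi s(\lambda).\tag{2.6}$$

*Lower bound.* For $A\subset B$, let $I(A,B)=\int_A\int_{\mathbb R\setminus B}(t-t')^{-2}dt'\,dt$. The layer-cake formula gives
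$$J(f)=\int_{\mathbb R}I\big(\Omega_{\max(\lambda,\lambda')},\Omega_{\min(\lambda,\lambda')}\big)\,d\lambda'.$$
For the truncated kernel $w(t)=\min(L,t^{-2})$, we have $\int_A\int_{\mathbb R\setminus B}w=|A|\,\|w\|_{L^1}-\int_A\int_Bw$. Apply Fact 2.2 and let $L\to\infty$. This shows that $I(A,B)$ is at least its value for centered intervals:
$$I(A,B)\ge2\log\frac{|B|+|A|}{|B|-|A|}.$$
Combine this with (2.6) and divide by $2\pi$. ∎

### 2.3. A Comparison Principle

**Lemma 2.6.** *Let $m$ be a measure of mass $\beta$ with compact support in $(0,\infty)$. If $\mathcal Gm<\pi/2$ on the support of $m$, then*
$$\frac2\pi\int\arctan(t/y)\,dm(t)\le V(iy)\qquad(y>0).$$

*Proof.* Let $D(s)=\int\min(s,t)\,d(m-m_\star)(t)$ for $s\ge0$, and extend $D$ to an odd function. The function $h(t)=\arctan(t/y)$ satisfies $h(t)=\int_0^\infty\min(s,t)\,(-h''(s))\,ds$, with $-h''\ge0$. It therefore suffices to prove that $D\le0$ on $[0,\infty)$.

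Suppose otherwise. Since $D$ is continuous and eventually constant, it has a positive maximum on $[0,\infty)$. Let $s_0$ be the smallest maximizer. For $s\le a$ we have $\int\min(s,t)\,dm_\star=\beta s$, so $D(s)\le0$. Hence $s_0>a$.

If $s_0$ were outside the support of $m$, then $D$ would be convex near $s_0$. It would then be constant near $s_0$, contrary to minimality. So $s_0$ lies in the support, and Lemma 2.4(a) gives
$$\mathcal Gm(s_0)<\pi/2\le\mathcal Gm_\star(s_0).\tag{2.7}$$

Let $\ell_t$ be the odd extension of $\min(\cdot,t)$. For $s,v>0$,
$$2\ell_t(s)-\ell_t(s+v)-\ell_t(s-v)=(v-|s-t|)_+-(v-s-t)_+\ge0.$$
The integral of this expression against $dv/v^2$ is $\log|(s+t)/(s-t)|$. By Tonelli's theorem,
$$\pi(\mathcal Gm-\mathcal Gm_\star)(s_0)=\int_{\mathbb R}\frac{D(s_0)-D(v)}{(s_0-v)^2}\,dv=\int_0^\infty\Big[\frac{D(s_0)-D(v)}{(s_0-v)^2}+\frac{D(s_0)+D(v)}{(s_0+v)^2}\Big]dv.$$
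The first numerator in the last integral is nonnegative. So the bracket is at least $2D(s_0)/(s_0+v)^2>0$, contradicting (2.7). ∎

### 2.4. Proof of Theorem 2.1

We may assume $p\not\equiv0$. Put $N=n+1$ and scale $p$ so that the maximum in the theorem equals $1$. Then $\|p\|_{L^1[-1,1]}\le1$ and $\|\mathbf c\|\le e^{N\beta}$.

Let $\lambda_1=\lambda_0+N\beta$. Let $m$ be the image of the measure $d\lambda/N$ on $[\lambda_0,\lambda_1]$ under the map $\lambda\mapsto s(\lambda)/N$. It has mass $\beta$. The integrand in Lemma 2.5 is nonnegative, so $\mathcal Gm<\pi/2$ on the support of $m$, and Lemma 2.6 applies.

Fix $z$ with $\operatorname{Im}z=-y$, where $y\ge1/x$. Since $P$ has only real poles, $\log|P(z)|\le\int\log|P(t)|\,\omega(z,dt)$. On the real line, (2.4) gives $|P|\le e^f+1$, and so
$$\log|P|\le\log2+\lambda_0+\int_{\lambda_0}^{\lambda_1}1_{\Omega_\lambda}\,d\lambda+(f-\lambda_1)_+ .$$
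We integrate the last two terms against $\omega(z,\cdot)$. The Poisson kernel is symmetric and decreasing about $\operatorname{Re}z$, so Lemma 2.6 gives
$$\int_{\lambda_0}^{\lambda_1}\omega(z,\Omega_\lambda)\,d\lambda\le\frac2\pi\int_{\lambda_0}^{\lambda_1}\arctan\frac{s(\lambda)}y\,d\lambda\le NV(iy/N).$$
For the last term, we use
$$e^{f(t)/2}\le\sum_j\frac{|c_j|^{1/2}}{|t-\tau_j|^{1/2}},\qquad\int\frac{\omega(z,dt)}{|t-\tau_j|^{1/2}}\le\sqrt{\frac2y},\qquad\sum_j|c_j|^{1/2}\le n^{3/4}\|\mathbf c\|^{1/2}.$$
Together with Jensen's inequality, these give
$$\int(f-\lambda_1)_+\,d\omega\le2\log\Big(1+\int e^{(f-\lambda_1)/2}d\omega\Big)\le2\log(1+n^{1/4}y^{-1/2})\le\log(4x\sqrt n).$$
Altogether, $|P(z)|\le24\,x\,n^{3/2}e^{NV(iy/N)}$ on the line $\operatorname{Im}z=-y$.

Closing the contour in the upper half-plane shows that
$$\int_{\operatorname{Im}z=-y}P'(z)e^{iz(x-1)}dz=2\pi(x-1)p(x).$$
By Fact 2.3,
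$$|p(x)|\le24\,n^{5/2}\frac x{x-1}\exp\big(NV(iy/N)+(x-1)y\big).$$
Take $y=Ny'+1/x$, use $V(iy/N)\le V(iy')$, and optimize over $y'>0$ by Lemma 2.4(b). Since $24e<66$, the theorem follows. ∎

## 3. Exponential Sums That Attain the Bound

For $n\ge2$, let $-a=s_1<\dots<s_n=a$ be the points determined by
$$\nu([s_j,s_{j+1}])=\frac1{n-1}.\tag{3.1}$$

**Theorem 3.1.** *Fix $\beta>0$ and $x_*\in(1,1/k]$. There are sums $p_n(x)=\sum_{j=1}^nc_je^{ins_jx}$ such that*
$$\max_{[-1,1]}|p_n|\le e^{o(n)},\qquad\max_j|c_j|\le\pi e^{n\beta},\qquad|p_n(x_*)|\ge e^{nu_\beta(x_*)-o(n)}.$$

If $x_*>1/k$, we can apply the theorem with the larger parameter $\beta'$ whose modulus is $1/x_*$, and multiply by $e^{-n(\beta'-\beta)}$. The exponent in Theorem 2.1 is therefore sharp for every $\beta>0$ and $x>1$.

The construction is guided by the prolate spheroidal wave function of index $n$ and bandwidth $an$. In the WKB approximation, its growth exponent is $u_\beta$ and its rescaled zeros have distribution $\nu$. Our use of residues recalls the prolate quadrature rules of Osipov and Rokhlin [OR14]. The proof uses no property of prolate functions.

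*Proof.* By Lemma 2.4(d), there is an analytic function $W$ on $\mathcal D$ with $\operatorname{Re}W=U+V-|\operatorname{Im}z|$. Define
$$F(z)=\frac{e^{nW(z)}}{\prod_j(z-s_j)},\qquad c_j=\operatorname*{Res}_{z=s_j}F,\qquad p(x)=\sum_jc_je^{ins_jx}.$$
The empirical measure of the $s_j$ converges weakly to $\nu$. Hence, locally uniformly on $\mathcal D\setminus[-a,a]$,
$$|F(z)|=\exp\big(n[V(z)-|\operatorname{Im}z|]+o(n)\big).\tag{3.2}$$

*The coefficients.* For $l>j$, monotonicity gives $\log|s_l-s_j|\ge(n-1)\int_{s_{l-1}}^{s_l}\log|t-s_j|\,d\nu(t)$. For $l<j$, the same holds with the interval $[s_l,s_{l+1}]$. Summing yields $\prod_{l\ne j}|s_l-s_j|\ge e^{(n-1)U(s_j)}$. Since $\operatorname{Re}W(s_j)=U(s_j)+\beta$, we get $|c_j|\le e^{n\beta+U(s_j)}\le\pi e^{n\beta}$.

*An upper bound.* Fix $y,\delta>0$. By (2.3), the set $\{V\ge V(iy)+\delta\}\cup[-a,a]$ is compact in the simply connected domain $\mathcal D\cap\{|\operatorname{Im}z|<y\}$. Surround it by a Jordan curve in that domain. Then $p(x)=\frac1{2\pi i}\oint F(z)e^{inzx}dz$. Because $\delta$ is arbitrary, (3.2) gives
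$$|p(x)|\le\exp\big(n[V(iy)+(|x|-1)_+\,y]+o(n)\big),\tag{3.3}$$
uniformly in $x\in\mathbb R$ for each fixed $y$.

*A lower bound.* We follow the localization step in the proof of the Gärtner–Ellis theorem. First suppose $x_*<1/k$, and set $y=u_\beta'(x_*)$. Consider
$$\mathcal L:=n\int_1^\infty p(x)e^{-ny(x-1)}dx=\sum_j\operatorname*{Res}_{z=s_j}\frac{F(z)e^{inz}}{y-iz}.$$
Integrate the function on the right over a Jordan curve in $\mathcal D$ surrounding $\{V\ge V(iy)/2\}$. By (3.2), the integral has modulus at most $e^{nV(iy)/2+o(n)}$. The only enclosed pole other than the $s_j$ is $-iy$, and its residue has modulus $e^{nV(iy)+o(n)}$. Hence $|\mathcal L|=e^{nV(iy)+o(n)}$.

For small $\delta>0$, put $x_\pm=x_*\pm\delta$. Lemma 2.4(b) and (3.3), applied at the heights $u_\beta'(x_\pm)$, give
$$|p(x)|\le\exp\big(n[u_\beta(x_\pm)+(x-x_\pm)u_\beta'(x_\pm)]+o(n)\big)\qquad(x\ge1).$$
We have $u_\beta'(x_+)<y<u_\beta'(x_-)$. So the parts of $\mathcal L$ over $[1,x_-]$ and $[x_+,\infty)$ are at most $\exp(n[u_\beta(x_\pm)-y(x_\pm-1)]+o(n))$, with the corresponding sign. By strict concavity, both brackets are smaller than $u_\beta(x_*)-y(x_*-1)=V(iy)$. These parts are therefore negligible, and
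$$\max_{[x_-,x_+]}|p|\ge\exp\big(n[u_\beta(x_*)-y\delta]-o(n)\big).$$
Letting $\delta\to0$ slowly, we obtain points $x_n\to x_*$ with $|p(x_n)|\ge e^{nu_\beta(x_*)-o(n)}$. The sum $p$ does not depend on $x_*$, so a diagonal argument extends this conclusion to $x_*=1/k$.

Finally, set $p_n(x)=p(x+x_n-x_*)$. This changes only the phases of the coefficients. Since $x_n-x_*\to0$ and $V(iy)\to0$ as $y\to\infty$, (3.3) gives $\max_{[-1,1]}|p_n|\le e^{o(n)}$. ∎

## 4. Analysis of Thresholded QSD with Arbitrary Times

Throughout this section and the next, $x_0=(1+\Delta)/(1-\Delta)$.

**Theorem 4.1.** *Let $\Delta,\gamma\in(0,1)$.*

(a) *For all $n\ge1$, $\mathbf t\in\mathbb R^n$, and $\epsilon\in(0,1)$, with $\beta=\log(1/\epsilon)/(2n)$,*
$$\operatorname{err}(\mathbf t,\epsilon)\ge\frac{c_\gamma\,\Delta^3}{n^{\kappa}\log^2(e/\epsilon)}\;e^{-2(n+1)u_\beta(x_0)}.$$
*Here $c_\gamma>0$ depends only on $\gamma$, and $\kappa$ depends only on $\Delta$. One may take $\kappa=12$ when $\Delta\le1/3$.*

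(b) *For each fixed $\beta>0$,*
$$\lim_{n\to\infty}-\frac1n\log\operatorname{err}_n(e^{-2\beta n})=2u_\beta(x_0).$$

Let $\beta_\star=r_\star(\Delta)/2$. This is the parameter in (2.1) with modulus $k=1/x_0$. For $\beta\le\beta_\star$ we have $u_\beta(x_0)=\beta$, and the optimal error is at the level of the threshold. For $\beta>\beta_\star$ it is exponentially larger than the threshold. As $\beta\to\infty$, the exponent tends to the Lanczos value $2\operatorname{arcosh}x_0=4\operatorname{artanh}\sqrt\Delta$.

The exponent in (b) is attained by the times
$$t_j=\frac{2ns_j}{1-\Delta},\tag{4.1}$$
where the $s_j$ are given by (3.1) with parameter $\max(\beta,\beta_\star)$. These satisfy $|t_j|\le\pi n/(1-\Delta)$.

**Corollary 4.2.** *Fix $\Delta,\gamma\in(0,1)$ and $r>0$. There are times $\mathbf t^{(n)}\in\mathbb R^n$ such that*
$$\operatorname{err}(\mathbf t^{(n)},\epsilon)\le e^{o(n)}(e^{-rn}+\epsilon)\quad\text{uniformly in }\epsilon\in(0,1)\tag{4.2}$$
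*if and only if $r\le r_\star(\Delta)$.*

The asymptotic formula $r_\star\sim\pi^2\Delta$ follows from $k'^2=4\Delta/(1+\Delta)^2$, $\mathsf K(k')-\mathsf E(k')\sim\pi k'^2/4$, and $\mathsf E(k)\to1$.

**Corollary 4.3.** *If $\Delta\le1/3$, then*
$$\operatorname{err}_n(\epsilon)\ge\frac{c_\gamma\Delta^3}{n^{12}\log^2(e/\epsilon)}\exp\Big(-10\sqrt{n\Delta\log(1/\epsilon)}\Big).$$
*In particular, fix $\gamma$, $A>0$, and $B>15$. As $\Delta\to0$, worst-case error $\Delta^B$ with a threshold $\epsilon\ge\Delta^A$ requires $n=\Omega(\Delta^{-1}\log(1/\Delta))$.*

Without a threshold, $n=O(\Delta^{-1/2}\log(1/\Delta))$ closely spaced times suffice for the same accuracy.

In the proofs we assume $E_0=0$. A shift of $\widehat{\mathbf H}$ multiplies the columns of $\mathbf K$ by phases and does not change the error. For $\mathbf c\in\mathbb C^n$ we have $\mathbf K\mathbf c=g(\widehat{\mathbf H})\boldsymbol\varphi$, where $g(E)=\sum_jc_je^{it_jE}$. The substitution
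$$x=\frac{1+\Delta-2E}{1-\Delta}\tag{4.3}$$
maps $[\Delta,1]$ onto $[-1,1]$ and $0$ to $x_0$. It turns $g$ into an exponential sum $p$ whose coefficients have the same moduli.

### 4.1. The Upper Bound

The following is a version of the test-vector argument of [ELN22, §3].

**Lemma 4.4.** *If $g(0)=1$ and $|g|\le\delta$ on $[\Delta,1]$, then $\operatorname{err}(\mathbf t,\epsilon)\le4\gamma^{-2}(\delta+\sqrt\epsilon\,\|\mathbf c\|)^2$.*

*Proof.* Put $\alpha=\delta+\sqrt\epsilon\|\mathbf c\|$. The error never exceeds $1$, so we may assume $\alpha\le\gamma/2$. Let $\boldsymbol\Pi$ project onto the retained eigenvectors of $\mathbf S$. Then $\|\mathbf K(\mathbf c-\boldsymbol\Pi\mathbf c)\|\le\sqrt\epsilon\|\mathbf c\|$. So $\mathbf K\boldsymbol\Pi\mathbf c$ lies within $\alpha$ of $(\boldsymbol\psi_0^*\boldsymbol\varphi)\boldsymbol\psi_0$, and its Rayleigh quotient is at most $\alpha^2/(\gamma-\alpha)^2$. ∎

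Let $\beta\ge\beta_\star$, so that $x_0\le1/k$. Apply Theorem 3.1 with $x_*=x_0$, divide by $p_n(x_0)$, and substitute (4.3). The nodes $s_j$ are symmetric, so the resulting times are (4.1). We obtain $g$ with
$$g(0)=1,\qquad\max_{[\Delta,1]}|g|\le e^{-nu_\beta(x_0)+o(n)},\qquad\|\mathbf c\|\le e^{n(\beta-u_\beta(x_0))+o(n)}.\tag{4.4}$$
Lemma 4.4 now gives $\operatorname{err}_n(e^{-2\beta n})\le e^{-2nu_\beta(x_0)+o(n)}$.

For $\beta=\beta_\star$, (4.4) has $\|\mathbf c\|\le e^{o(n)}$, so Lemma 4.4 gives (4.2) with $r=r_\star$. This also covers $\beta<\beta_\star$, where $u_\beta(x_0)=\beta$.

### 4.2. The Lower Bound

Fix $\mathbf t$. Let $\mathbf v(E)=(e^{-it_jE})_{j=1}^n$, so that $g(E)=\mathbf v(E)^*\mathbf c$ and $\mathbf v(0)=\mathbf 1$. Define
$$\mathbf M=\frac1{1-\Delta}\int_\Delta^1\mathbf v(E)\mathbf v(E)^*dE,\qquad\rho(\sigma)=\min_{\mathbf 1^*\mathbf c=1}\mathbf c^*(\mathbf M+\sigma\mathbf I)\mathbf c=\frac1{\mathbf 1^*(\mathbf M+\sigma\mathbf I)^{-1}\mathbf 1}.$$
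The function $\rho$ is smooth and increasing. Testing with a coordinate vector shows that $\rho\le2$ on $(0,1]$.

We have $\|p\|_{L^1[-1,1]}\le2(\mathbf c^*\mathbf M\mathbf c)^{1/2}$ and $x_0/(x_0-1)\le1/\Delta$. Theorem 2.1 therefore gives
$$\rho(e^{-2\beta n})\ge\frac{\Delta^2}{132^2\,n^5}\,e^{-2(n+1)u_\beta(x_0)}.\tag{4.5}$$

By Carathéodory's theorem, $\mathbf M$ is a finite convex combination of matrices $\mathbf v(E_i)\mathbf v(E_i)^*$ with $E_i\in[\Delta,1]$. For each $w\in(0,1-\gamma^2]$ there is thus an instance $\mathcal I_w$, with ground-state weight $1-w$, for which
$$\mathbf S=(1-w)\mathbf 1\mathbf 1^*+w\mathbf M,\qquad\mathbf H\succeq w\Delta\,\mathbf M.\tag{4.6}$$

The quantity $\rho$ penalizes all large coefficients, while thresholding puts no penalty on the directions it retains. We bridge this difference by choosing $w$ so that the relevant directions fall below the threshold.

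**Proposition 4.5.** *Let $\omega_0=1-\frac4\pi\arctan\sqrt\Delta$. For all $\epsilon\in(0,1)$,*
$$\operatorname{err}(\mathbf t,\epsilon)\ge\frac{\gamma^2(1-\gamma^2)\,\Delta\,\rho(\epsilon)}{8e\,n^{1+2/\omega_0}\log^2(e/\epsilon)}.$$

*Proof.* Thresholding performs Rayleigh–Ritz on the spectral subspace of $\mathbf K\mathbf K^*$ for $(\epsilon,\infty)$. Let $\mu$ be the spectral measure of $\mathbf K\mathbf K^*$ in the state $\boldsymbol\psi_0$. A unit vector in that subspace has squared overlap at most $1-\mu([0,\epsilon])$ with $\boldsymbol\psi_0$. Hence
$$\widetilde E_0\ge\Delta\,\mu([0,\epsilon]).\tag{4.7}$$
Put $\xi=1/\log(e/\epsilon)$, and note that $\epsilon^{-\xi}\le e$.

*Case 1: $\sigma\rho'(\sigma)\le(1-\xi)\rho(\sigma)$ for some $\sigma\in[\epsilon,1]$.* Let $\sigma_0$ be the least such $\sigma$. Integrating the opposite inequality over $[\epsilon,\sigma_0]$ gives
$$\rho(\sigma_0)\ge\rho(\epsilon)(\sigma_0/\epsilon)^{1-\xi}\ge\frac{\rho(\epsilon)\,\sigma_0}{e\,\epsilon}.$$
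Use the instance $\mathcal I_w$ with $w=(1-\gamma^2)\xi\epsilon/(2\sigma_0)\le1/2$. Put $\theta_\sigma(\lambda)=w\sigma/(\lambda+w\sigma)$. By (4.6) and the Sherman–Morrison formula,
$$R(\sigma):=\int\theta_\sigma\,d\mu=1-(1-w)\mathbf 1^*(\mathbf S+w\sigma\mathbf I)^{-1}\mathbf 1=\frac{w\rho(\sigma)}{w\rho(\sigma)+1-w}.$$
In particular, $R'/R\le\rho'/\rho$. We also have $\sigma R'=\int\theta_\sigma(1-\theta_\sigma)\,d\mu$. At $\sigma=\sigma_0$, these facts give
$$\xi R\le\int\theta_{\sigma_0}^2\,d\mu\le\frac\xi2R+\mu\{\theta_{\sigma_0}>\xi/2\}.$$
If $\theta_{\sigma_0}(\lambda)>\xi/2$, then $\lambda<2w\sigma_0/\xi\le\epsilon$. Since $w\rho(\sigma_0)\le1$, we conclude that
$$\mu([0,\epsilon])\ge\frac\xi2R(\sigma_0)\ge\frac\xi4w\rho(\sigma_0)\ge\frac{(1-\gamma^2)\xi^2\rho(\epsilon)}{8e}.$$
With (4.7), this proves the claim in Case 1.

*Case 2: there is no such $\sigma$.* Integrating over $[\epsilon,1]$ gives $\rho(\epsilon)\le e\epsilon\rho(1)\le2e\epsilon$. It now suffices to show that the error cannot be much smaller than $\epsilon$.

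Let $d(z)=\sum_je^{i(t_j-t_{\min})z}$, where $t_{\min}=\min_jt_j$. Then $|d|\le n$ in the upper half-plane, $d(i\sqrt\Delta)\ge1$, and $|d|$ is even on $\mathbb R$. The set $\{\Delta\le|E|\le1\}$ has harmonic measure $\omega_0$ at $i\sqrt\Delta$. By subharmonicity of $\log|d|$, some $E\in[\Delta,1]$ satisfies $|d(E)|\ge n^{1-1/\omega_0}$.

Take the two-level instance with energies $0,E$ and weights $1-w,w$, where $w=(1-\gamma^2)\epsilon/n$. The $2\times2$ matrix $\mathbf K\mathbf K^*$ has trace $n$ and off-diagonal entries of modulus $\sqrt{w(1-w)}\,|d(E)|$. Its smaller eigenvalue is at most $wn\le\epsilon$ and is discarded. If its top eigenvector makes an angle $\phi$ with $\boldsymbol\psi_0$, then the off-diagonal modulus is at most $n\sin\phi$. Thus
$$\mu([0,\epsilon])\ge\sin^2\phi\ge\frac{w(1-w)|d(E)|^2}{n^2}\ge\gamma^2(1-\gamma^2)\,\epsilon\,n^{-1-2/\omega_0}.$$
The claim follows from (4.7) and $\epsilon\ge\rho(\epsilon)/(2e)$. ∎

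### 4.3. Proofs of the Main Results

Proposition 4.5 and (4.5) give Theorem 4.1(a) with $\kappa=6+2/\omega_0$. If $\Delta\le1/3$, then $\omega_0\ge1/3$, so $\kappa\le12$. Part (a) and section 4.1 together prove part (b).

Section 4.1 also established (4.2) for $r\le r_\star$. If $r>r_\star$, take $\beta=r/2$ and $\epsilon=e^{-rn}$. Then $x_0<1/k$, so $2u_\beta(x_0)<r$, and Theorem 4.1(b) rules out (4.2). This proves Corollary 4.2.

For Corollary 4.3, note that $x_0-1\le3\Delta$ and $n+1\le2n$. Lemma 2.4(c) then gives $2(n+1)u_\beta(x_0)\le10\sqrt{n\Delta\log(1/\epsilon)}$, which proves the displayed bound. Suppose that $\epsilon\ge\Delta^A$ and $n\le c\,\Delta^{-1}\log(1/\Delta)$. The bound is then at least $\Delta^{15+10\sqrt{cA}+o(1)}$ as $\Delta\to0$. For small enough $c$, this exceeds $\Delta^B$. ∎

## 5. Additional Results and Discussions

### 5.1. Equispaced Times

With the times (4.1), the matrices $\mathbf H$ and $\mathbf S$ need not be Toeplitz, so more entries must be measured. For small gaps, the Toeplitz structure can be kept at little cost in the exponent.

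**Proposition 5.1.** *Let $\Delta\le1/3$. Equispaced times with step $h=2\pi/(1+2\sqrt\Delta)$ satisfy (4.2) with $r=r_\star(\Delta)/(1+C\sqrt\Delta)$, where $C$ is an absolute constant.*

*Proof.* Let $g$ be as in (4.4) with $\beta=\beta_\star$, so that $\sum_j|c_j|\le e^{o(n)}$. Since $\beta_\star=u_{\beta_\star}(x_0)$, Lemma 2.4(c) gives $\beta_\star\le12\Delta$.

Let $\chi$ be the indicator of $[-\sqrt\Delta,1+\sqrt\Delta]$ convolved with the centered Gaussian density of variance $v=\Delta/(2n\beta_\star)$. Its translates by multiples of $2\pi/h$ sum to $1$, and $1-\chi\le2e^{-n\beta_\star}$ on $[0,1]$. The $(2\pi/h)$-periodization of $\chi g$ therefore differs from $g$ on $[0,1]$ by at most $e^{-n\beta_\star+o(n)}$.

The Fourier coefficient of this periodization at frequency $lh$ has modulus at most $\sum_j|c_j|e^{-v(lh-t_j)^2/2}$. Deleting the terms with
$$|lh|>\frac{\pi n}{1-\Delta}+\frac{\sqrt\Delta}v$$
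changes it by at most $e^{-n\beta_\star+o(n)}$. Since $\sqrt\Delta/v\le24n\sqrt\Delta$, at most $1+(1+C\sqrt\Delta)n$ consecutive terms remain, with coefficient norm at most $e^{o(n)}$. Normalize the resulting sum at $0$, pad it with zero coefficients if necessary, and apply Lemma 4.4. ∎

### 5.2. Noise

Theorem 4.1 rewards a very small threshold. When the data are noisy, the noise level imposes the same limit, whatever threshold is used. The shift in part (b) below is a variant of the regularization of [ZWXL24].

**Proposition 5.2.** *Let $\beta>0$ and $\eta=e^{-2\beta n}$.*

(a) *For every $\mathbf t\in\mathbb R^n$, there is an instance for which thresholding the perturbed pair $(\mathbf H+\eta\mathbf I,\mathbf S)$ at any level $\epsilon\in[0,1)$ gives*
$$\widetilde E_0-E_0\ge c_\gamma\Delta^3n^{-5}e^{-2(n+1)u_\beta(x_0)}.$$
*The same holds for Rayleigh–Ritz on any subspace on which $\mathbf S$ is positive definite.*

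(b) *Fix $\Delta,\gamma,\beta$, let $n$ be large, and use the times (4.1). Suppose that $|E_0|\le1$ and that $\widetilde{\mathbf H},\widetilde{\mathbf S}$ are Hermitian and within $\eta$ of $\mathbf H,\mathbf S$ in norm. Thresholding $(\widetilde{\mathbf H}+2\eta\mathbf I,\widetilde{\mathbf S})$ at level $\eta$ gives*
$$0\le\widetilde E_0-E_0\le e^{-2nu_\beta(x_0)+o(n)}.$$

*Proof.* For (a), use $\mathcal I_w$ with $w=1-\gamma^2$. By (4.6) and the definition of $\rho$,
$$\mathbf H+\eta\mathbf I\succeq w\Delta(\mathbf M+\eta\mathbf I),\qquad\mathbf S\preceq\Big(1+\frac1{\rho(\eta)}\Big)(\mathbf M+\eta\mathbf I).$$
Every Rayleigh quotient is thus at least $w\Delta\rho(\eta)/3$. Now apply (4.5).

For (b), the matrix $\widetilde{\mathbf H}+2\eta\mathbf I-E_0\widetilde{\mathbf S}$ lies between $\mathbf H-E_0\mathbf S\succeq0$ and $\mathbf H-E_0\mathbf S+4\eta\mathbf I$. This gives $\widetilde E_0\ge E_0$.

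Take $g$ from (4.4) with parameter $\max(\beta,\beta_\star)$, and let $\mathbf c$ be the coefficient vector of $g(\cdot-E_0)$. Then
$$\alpha:=\max_{[\Delta,1]}|g|+\sqrt{2\eta}\,\|\mathbf c\|\le e^{-nu_\beta(x_0)+o(n)}.$$
Let $\widetilde{\mathbf c}$ be the projection of $\mathbf c$ onto the retained eigenvectors of $\widetilde{\mathbf S}$. We have $\|\mathbf K(\mathbf c-\widetilde{\mathbf c})\|^2\le2\eta\|\mathbf c\|^2$, so $\mathbf K\widetilde{\mathbf c}$ lies within $\alpha$ of $(\boldsymbol\psi_0^*\boldsymbol\varphi)\boldsymbol\psi_0$. Testing with $\widetilde{\mathbf c}$ gives $\widetilde E_0-E_0\le3\alpha^2/((\gamma-\alpha)^2-\alpha^2)$. ∎

## 6. Conclusions

For fixed gap and overlap, we have determined the optimal worst-case exponent of thresholded real-time QSD over all time sequences. The linear dependence on the gap in the bound of Epperly, Lin, and Nakatsukasa is forced by the threshold. For small gaps, their exponent can be improved by exactly a factor of $\pi$, and equispaced times achieve this improvement asymptotically.

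Three questions remain. Our construction leaves a factor $e^{o(n)}$, and we have not optimized the polynomial factors in the lower bound, so the best times for moderate $n$ are unknown. Our hard instances depend on the times and the threshold and may have overlap close to $1$, so particular physical models may converge faster. Finally, Proposition 5.2 concerns worst-case perturbations, and the corresponding exponent for random sampling noise is open.
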